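# THE EXACT SMOOTHNESS OF THE PARETO FRONTIER

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Pareto curve of a regularized fitting problem gives the least misfit attainable under a bound on the norm of the solution. Van den Berg and Friedlander proved that this curve is continuously differentiable for a two-norm misfit and a one-norm bound, and asserted the same for all pairs of $p$-norms. We determine how smooth the curve is between its endpoints, for real data with a nonzero right-hand side in the range of the matrix.

For two arbitrary norms, each in dimension at least two, the worst-case modulus of smoothness of a normalized curve is, up to absolute constants, the smaller of the moduli of the two norms. All curves are differentiable if and only if one of the norms is differentiable away from the origin. For an $s$-norm misfit and a $p$-norm bound, we find the optimal Hölder class for every $(p,s)\in[1,\infty]^2$, and identify the pairs whose curves are always analytic. Local convergence rates for inexact Newton root finding follow, with no rank condition on the matrix.

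**Key words.** Pareto curve, value function, modulus of smoothness, Hölder regularity, Puiseux series, duality, Newton's method

**AMS subject classifications.** 49K40, 52A20, 65K05, 90C25, 90C31

## 1. Regularized fitting

Let $A$ be a real $m$-by-$n$ matrix, let $b$ be an $m$-vector, and let $\rho$ and $\kappa$ be norms on $\mathbb R^m$ and $\mathbb R^n$. The Pareto curve is the graph of

$$\phi(\tau)=\min_x\{\rho(b-Ax)\mid \kappa(x)\le\tau\}. \tag{1.1}$$

It reaches zero at $\tau_{\rm BP}=\min\{\kappa(x)\mid Ax=b\}$. A root $\tau_\sigma$ of $\phi(\tau)=\sigma$ yields a solution of least norm among those with misfit at most $\sigma$. The speed of root finding therefore depends on the smoothness of $\phi$.

For the Lasso, where $\rho=\|\cdot\|_2$ and $\kappa=\|\cdot\|_1$, van den Berg and Friedlander [4, Theorem 2.1] proved that $\phi$ is convex, and continuously differentiable on $(0,\tau_{\rm BP})$. Their Corollary 2.2 states the same for $\rho=\|\cdot\|_s$ and $\kappa=\|\cdot\|_p$ with any $1\le p,s\le\infty$. We show that differentiability can fail for exactly four of these pairs, those with $p,s\in\{1,\infty\}$. For every other pair we prove more than continuous differentiability, and we find exactly how much more is true.

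### 1.1. Hölder classes

For $1\le\gamma<\infty$, let $k=\lceil\gamma\rceil-1$. A function belongs to $\mathcal H^\gamma$ if it has $k$ continuous derivatives and the $k$th is locally Hölder continuous with exponent $\gamma-k$. Thus $\mathcal H^1$ means locally Lipschitz, and $\mathcal H^2$ means locally $C^{1,1}$. We write $\mathcal H^\infty$ for the real-analytic functions.

Theorem 3.1 gives the largest $\gamma=\gamma(p,s)$ for which $\phi\in\mathcal H^\gamma$ on $(0,\tau_{\rm BP})$ in every instance. Some values follow.

| $(p,s)$ | $(1,1)$ | $(\frac32,\frac32)$ | $(1,2)$ | $(\frac32,2)$ | $(\frac43,2)$ | $(4,4)$ | $(4,6)$ | $(4,10)$ |
|---|---|---|---|---|---|---|---|---|
| $\gamma$ | $1$ | $\frac32$ | $2$ | $3$ | $\infty$ | $\infty$ | $\frac{20}3$ | $\frac{40}3$ |

### 1.2. Approach

The argument has four parts.

*Arbitrary norms (section 2).* Two perturbations of a solution bound the second differences of $\phi$, one through each norm. A rank-two construction shows that the better bound is sharp.

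*Exact exponents (section 3).* For $p$-norms we pass to a separable penalized problem. Its solution has singularities only where a coordinate vanishes. Orthogonality of the primal and dual solutions restricts the fractional powers that can appear there.

*Examples (section 4).* Matrices of order at most four attain every finite exponent.

*Root finding (section 5).* The error of an inexact Newton step is bounded by the duality gap and one second difference of $\phi$.

### 1.3. Assumption

As in [4], we require the following throughout.

**ASSUMPTION 1.1.** *The vector $b$ is nonzero and lies in the range of $A$.*

The convexity proof in [4] holds for all norms. Hence $\phi$ is convex and decreases strictly on $[0,\tau_{\rm BP}]$ from $\rho(b)$ to $0$. On that interval every solution of (1.1) has $\kappa(x)=\tau$. With $\rho^\circ$ and $\kappa^\circ$ denoting the dual norms, weak duality reads

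$$\phi(\tau)\ge b^Ty-\tau\kappa^\circ(A^Ty)\qquad\text{whenever }\rho^\circ(y)\le1. \tag{1.2}$$

We write $f\asymp g$ if each of two nonnegative quantities is at most a constant multiple of the other.

### 1.4. Related work

*Value functions.* Van den Berg and Friedlander [5] extended their theorem to gauge regularizers with a least-squares misfit. Aravkin, Burke, and Friedlander [2] describe the subdifferential of $\phi$ for general convex data. Li, Sun, and Yuan [10] and Ma, Ma, and Sun [13] study the semismoothness of the least-squares residual as a function of a penalty parameter. These are first-order results. For the Lasso, the qualitative statement $\phi\in\mathcal H^2$ also follows from the piecewise linearity of the solution path; see Rosset and Zhu [15]. In that special case our addition is a bound independent of $A$.

*Sums of convex sets.* The value $\phi(\tau)$ is the least $\sigma$ for which $b$ lies in the sum of the $\rho$-ball of radius $\sigma$ and the image under $A$ of the $\kappa$-ball of radius $\tau$. Krantz and Parks [9] showed that a sum is $C^{1,\alpha}$ if one summand is. Theorem 2.1(a) is a quantitative form of that principle for Pareto curves.

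Kiselman [8] proved that sums of analytic plane convex bodies are $C^{6,2/3}$, and that this is sharp. The exponent $20/3$ in our table, and the mechanism behind it, are his. In higher dimensions, sums of smooth bodies need not be $C^2$, as Boman's examples show [6]. The positive results of Belegradek and Jiang [3] require a summand with nonvanishing curvature. Our classification holds in every dimension, and its difficult points are those where the curvature vanishes or is infinite. We know of no earlier classification of this kind.

*Inexact Newton methods.* The local analysis in [4, Theorem 3.1] assumes that $A$ has full rank. Aravkin et al. [1] use affine minorants to obtain global linear convergence without that assumption. We use their minorants in section 5 to obtain local rates of explicit order.

## 2. The Pareto curve for arbitrary norms

Define the second difference of $\phi$ and the modulus of smoothness of $\rho$ by

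$$\Delta\phi(\tau;h)=\phi(\tau+h)+\phi(\tau-h)-2\phi(\tau),$$

$$\omega_\rho(t)=\max\{\tfrac12\rho(u+v)+\tfrac12\rho(u-v)-1\mid\rho(u)=1,\ \rho(v)\le t\}.$$

Define $\omega_\kappa$ likewise, and let $\omega=\min\{\omega_\rho,\omega_\kappa\}$.

We use three standard facts [11, section 1.e]. In dimension at least two, the modulus is positive for $t>0$. A finite-dimensional norm is *smooth*, meaning differentiable away from the origin, if and only if its modulus is $o(t)$. For $1<q<\infty$, the $q$-norm has modulus $O(t^{\min\{q,2\}})$.

**THEOREM 2.1.**

(a) *Let $\tau\in(0,\tau_{\rm BP})$ and $h\ge0$, and suppose that $t:=\rho(b)h/(\tau\phi(\tau))\le1/2$. Then*

$$\Delta\phi(\tau;h)\le\min\big\{2\phi(\tau)\,\omega_\rho(2t),\ \ 4\rho(b)\,\omega_\kappa(2t\tau_{\rm BP}/\tau)\big\}.$$

(b) *Let $m,n\ge2$ and $0<h\le1/8$. Over all $A$ and $b$ with $\phi(1)=1$, $\rho(b)\le4$, and $\tau_{\rm BP}\le4$,*

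$$\omega(h/8)\le\sup\Delta\phi(1;h)\le16\,\omega(32h).$$

(c) *Let $m,n\ge2$. Then $\phi$ is continuously differentiable on $(0,\tau_{\rm BP})$ for all $A$ and $b$ if and only if at least one of $\rho$ and $\kappa$ is smooth.*

*Proof.* (a) Let $x$ solve (1.1), and put $r=b-Ax$ and $\sigma=\phi(\tau)$. Because $\sigma\le\rho(b)$, we have $h\le\tau/2$. The points $(1\pm h/\tau)x$ are feasible at $\tau\pm h$ and have residuals $r\mp(h/\tau)Ax$. Since $\rho(Ax)\le2\rho(b)$, the first bound follows.

For the second bound, let $-\lambda\in\partial\phi(\tau)$. Convexity gives $0<\lambda\le\rho(b)/\tau$, so $\theta:=\lambda h/\sigma\le t$. Choose $x_{\rm BP}$ with $Ax_{\rm BP}=b$ and $\kappa(x_{\rm BP})=\tau_{\rm BP}$, and set

$$x_\pm=x\pm\theta(x_{\rm BP}-x).$$

Their residuals are $(1\mp\theta)r$, so $\phi(\kappa(x_\pm))\le\sigma\mp\lambda h$. By the subgradient inequality, $\kappa(x_\pm)=\tau\pm h+\epsilon_\pm$ with $\epsilon_\pm\ge0$. Moreover,

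$$\epsilon_++\epsilon_-=\kappa(x_+)+\kappa(x_-)-2\tau\le2\tau\,\omega_\kappa(2t\tau_{\rm BP}/\tau).$$

On $[\tau/2,\infty)$ the function $\phi$ has Lipschitz constant at most $2\rho(b)/\tau$. Thus $\phi(\tau\pm h)\le\sigma\mp\lambda h+2\rho(b)\epsilon_\pm/\tau$. Adding these inequalities gives the second bound.

(b) The upper bound follows from (a). For the lower bound, put $t=h/8$. Choose $\rho$-unit vectors $u,e$ with $\rho(u+te)+\rho(u-te)=2+2\omega_\rho(t)$, and let $y_0\in\partial\rho(u)$. After changing the sign of $e$ if necessary,

$$\rho(u+te)-y_0^T(u+te)\ge\omega_\rho(t).$$

Let $y_1\in\partial\rho(u+te)$, and define $\alpha=(y_1-y_0)^Te$ and $\epsilon=1-y_1^Tu\ge0$. Then $t\alpha-\epsilon\ge\omega_\rho(t)>0$. Construct $x,d,\xi_0,\xi_1,\alpha',\epsilon'$ from $\kappa$ in the same way, with $x,d$ in the roles of $u,e$.

Moving $y_1$ toward $y_0$ keeps it in the dual unit ball and scales $(\alpha,\epsilon)$ down. The same holds for $\xi_1$. By moving just one of them we arrange that

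$$\alpha=\alpha'\in(0,2],\qquad 0\le\epsilon,\epsilon'\le t\alpha,\qquad 2t\alpha-\epsilon-\epsilon'\ge\omega(t). \tag{2.1}$$

Let $f=(y_1-y_0)/\alpha$ and $g=(\xi_1-\xi_0)/\alpha$. In the basis $u,e$, the map $v\mapsto(y_0^Tv,f^Tv)$ has matrix

$$\begin{pmatrix}1&y_0^Te\\-\epsilon/\alpha&1\end{pmatrix},\qquad |y_0^Te|\le1,\quad \epsilon/\alpha\le\tfrac1{64}.$$

It is therefore invertible on $\operatorname{span}\{u,e\}$. The preimage of $(2,\beta)$ has norm at most $(130+128|\beta|)/63$, which is less than $4$ when $|\beta|\le1/2$. The same holds for $z\mapsto(\xi_0^Tz,g^Tz)$ on $\operatorname{span}\{x,d\}$.

Put $\eta=\alpha/4$. Define $Az\in\operatorname{span}\{u,e\}$ by

$$y_0^TAz=\xi_0^Tz,\qquad f^TAz=(1-\eta)g^Tz-\tfrac14\xi_0^Tz,$$

and let $b=u+Ax$. Then $A^Ty_0=\xi_0$ and $A^Ty_1=(1-\eta)\xi_1$. Also $y_0^Tb=2$ and $-\frac9{32}\le f^Tb\le-\frac14$, so $\rho(b)\le4$. The equation $Az=b$ amounts to $\xi_0^Tz=2$ and $(1-\eta)g^Tz=f^Tb+\frac12$. It has a solution with $\kappa(z)\le4$, so $\tau_{\rm BP}\le4$.

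Applying (1.2) to $y_0$ and $y_1$ gives

$$\phi(\tau)\ge2-\tau,\qquad \phi(1+h)\ge1-h+\eta h-\epsilon-\epsilon'.$$

The point $x$ shows that $\phi(1)=1$. Hence $\Delta\phi(1;h)\ge\eta h-\epsilon-\epsilon'\ge\omega(t)$, by (2.1).

(c) If one norm is smooth, then (a) gives $\Delta\phi(\tau;h)=o(h)$. The convex function $\phi$ is then differentiable, and so continuously differentiable.

If neither is smooth, choose a unit vector $u$ with distinct $y_0,y_1\in\partial\rho(u)$, and a unit vector $e$ with $(y_1-y_0)^Te>0$. Do the same for $\kappa$. The construction in (b) now has $\epsilon=\epsilon'=0$. It gives one instance with $\Delta\phi(1;h)\ge\eta h$ for all small $h$, so $\phi$ has a kink at $1$. $\square$

**COROLLARY 2.2.** *If $\omega(t)=O(t^\gamma)$ with $1<\gamma\le2$, then $\phi\in\mathcal H^\gamma$ on $(0,\tau_{\rm BP})$. If $\rho=\|\cdot\|_2$, then $\phi\in\mathcal H^2$ for every $\kappa$, and almost everywhere on that interval*

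$$0\le\phi''(\tau)\le\frac{4\|b\|_2^2}{\tau^2\phi(\tau)}.$$

*Proof.* Theorem 2.1(a) gives $\Delta\phi(\tau;h)=O(h^\gamma)$ locally uniformly in $\tau$. Thus $\phi$ is differentiable, and convexity gives

$$0\le h\big(\phi'(\tau+h)-\phi'(\tau)\big)\le\phi(\tau+2h)-\phi(\tau)-2h\phi'(\tau)\le\Delta\phi(\tau;2h).$$

For the two-norm, use $\omega_\rho(t)\le t^2/2$. $\square$

## 3. Exact smoothness for $p$-norms

Now let $\rho=\|\cdot\|_s$ and $\kappa=\|\cdot\|_p$. Let $a\le c$ be the two numbers obtained from $p$ and $s$ after replacing $\infty$ by $1$. For $1<q<\infty$, write $q'=q/(q-1)$ and

$$q^\#=\begin{cases}\infty&\text{if }\max\{q,q'\}\text{ is an even integer},\\ \max\{q,q'\}&\text{otherwise.}\end{cases}$$

**THEOREM 3.1.** *Define $\gamma=\gamma(p,s)$ as follows.*

(i) *If $c<2$, then $\gamma=c$.*

(ii) *If $a=1$ and $c\ge2$, then $\gamma=2$.*

(iii) *If $a$ and $c$ are even integers with $4\le a<c$, then $\gamma=ja/(a-1)$, where $j$ is the least integer that is at least $c-1$ and is not divisible by $a-1$.*

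(iv) *In all other cases, $\gamma=\min\{p^\#,s^\#\}$.*

*Then $\phi\in\mathcal H^\gamma$ on $(0,\tau_{\rm BP})$ for all $m$, $n$, $A$, and $b$. If $\gamma<\infty$, there is an instance, with $A$ invertible and of order at most four, in which $\phi\notin\mathcal H^\beta$ for every $\beta>\gamma$.*

Regularity in cases (i) and (ii) follows from Corollary 2.2, or from convexity when $c=1$. The rest of this section proves regularity in the other two cases, so we assume that $1<p,s<\infty$ and $c\ge2$. Sharpness is proved in section 4.

### 3.1. The penalized problem

Write $z=(r,x)\in\mathbb R^{m+n}$. The constraint $Ax+r=b$ defines an affine set $\mathcal A$, parallel to a subspace $S$. For $\mu>0$, define

$$V(\mu)=\min_{z\in\mathcal A}E_\mu(z),\qquad E_\mu(z)=\sum_if_i(z_i),\qquad f_i(t)=w_i|t|^{q_i}/q_i.$$

Here $(q_i,w_i)=(s,1)$ on the coordinates of $r$, and $(q_i,w_i)=(p,\mu)$ on those of $x$. The minimizer is unique and continuous in $\mu$. It is characterized by

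$$z\in\mathcal A,\qquad y\in S^\perp,\qquad y_i=w_i\operatorname{sgn}(z_i)|z_i|^{q_i-1}. \tag{3.1}$$

In this section the dual vector $y$ has $m+n$ entries.

**LEMMA 3.2.** *Let $2<\beta\le\infty$. Then $\phi\in\mathcal H^\beta$ on $(0,\tau_{\rm BP})$ if and only if $V\in\mathcal H^\beta$ on $(0,\infty)$.*

*Proof.* Put $T=\tau^p/p$ and $\Phi(T)=\phi(\tau)^s/s$. These changes of variable are analytic. The function $\Phi$ is convex, belongs to $\mathcal H^2$ by Corollary 2.2, and satisfies

$$V(\mu)=\min_{T\ge0}\{\Phi(T)+\mu T\}.$$

The unique minimizer is $\|x(\mu)\|_p^p/p=V'(\mu)$. Conditions (3.1) and Assumption 1.1 exclude both $x(\mu)=0$ and $r(\mu)=0$. Hence $V'$ and $-\Phi'$ are mutually inverse maps between $(0,\infty)$ and $(0,\tau_{\rm BP}^p/p)$.

If $V$ is $C^2$, then $V''\ne0$, because $\Phi'$ is locally Lipschitz. If $\Phi$ is $C^2$, then $\Phi''>0$, because $s>1$ and $T\mapsto\phi((pT)^{1/p})$ is positive and convex with negative derivative. In either direction, the inverse function theorem preserves the class $\mathcal H^{\beta-1}$. $\square$

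The next lemma reduces regularity to an expansion at each point.

**LEMMA 3.3.** *Let $1<\gamma<\infty$. Suppose that for each $\mu_0>0$ there is an analytic function $P$ with $V(\mu_0+\varepsilon)=P(\varepsilon)+O(|\varepsilon|^\gamma)$ as $\varepsilon\to0$. Then $V\in\mathcal H^\gamma$.*

*Proof.* We may take $P$ to be a polynomial. Then $g(\varepsilon)=V(\mu_0+\varepsilon)-P(\varepsilon)$ is definable in the real exponential field, which is o-minimal by Wilkie's theorem [16]. For any fixed $i$, a definable function of one variable is monotone and $C^i$ on each piece of a finite partition into points and intervals [7, Chapters 3 and 7].

Let $k=\lceil\gamma\rceil-1$. It follows that $g$ is $C^{k+1}$ on a punctured neighborhood of $0$, and that each ratio $g^{(i)}(\varepsilon)/|\varepsilon|^{\gamma-i}$ with $i\le k+1$ has one-sided limits in $[-\infty,\infty]$. These limits are finite for $i=0$, and l'Hôpital's rule shows inductively that they are finite for $i\le k+1$. Thus $g$ is $C^k$ at $0$, and $g^{(k+1)}=O(|\varepsilon|^{\gamma-k-1})$. Integration gives the Hölder bound on $g^{(k)}$. $\square$

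### 3.2. Fractional powers

Fix $\mu_0$ and write $\mu=\mu_0+\varepsilon$. An index $i$ with $z_i(\mu_0)=0$ is *soft* if $q_i>2$ and *stiff* if $q_i<2$. All other indices are *regular*. The least exponent of a nonzero series in $\varepsilon$ is denoted by $\operatorname{ord}$. The following lemma holds for any affine set $\mathcal A$.

**LEMMA 3.4.** *Suppose that $q_i$ is an even integer for each soft index and that $q_i'$ is an even integer for each stiff index. Then $z$ and $y$ are convergent Puiseux series for small $\varepsilon>0$.*

(a) *If the soft indices share one exponent and the stiff indices share one exponent, then $z$, $y$, and $V$ are analytic at $\mu_0$.*

(b) *In case (iii) of Theorem 3.1, every noninteger exponent of $z$ is at least $(c-1)/(a-1)$.*

*Proof.* Near the solution at $\mu_0$, the system (3.1) can be written with analytic equations. For regular $i$, the entry $y_i$ is an analytic function of $(\varepsilon,z_i)$ with positive derivative in $z_i$. Otherwise,

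$$y_i=w_iz_i^{q_i-1}\quad(i\text{ soft}),\qquad z_i=(y_i/w_i)^{q_i'-1}\quad(i\text{ stiff}).$$

The curve selection lemma [12] states that a point in the closure of a semianalytic set is the endpoint of an analytic arc in that set. Apply it to the solutions with $\varepsilon>0$. By uniqueness, $z$ and $y$ are convergent series in $\varepsilon^{1/D}$ for some integer $D$. The coefficient vectors of positive powers lie in $S$ for $z$, and in $S^\perp$ for $y$.

If all exponents are integers, the series also solve (3.1) for small $\varepsilon<0$. Then $z$, $y$, and $V=\sum_iy_iz_i/q_i$ are analytic.

Otherwise let $\theta$ be the least noninteger exponent in $(z,y)$, with coefficient vectors $v\in S$ and $v^*\in S^\perp$. The equations above show that $v_i^*=0$ for soft $i$, that $v_i=0$ for stiff $i$, and that $v_i^*$ is a positive multiple of $v_i$ for regular $i$. Because $v^Tv^*=0$, both vectors vanish on the regular indices. So $v$ is supported on soft indices and $v^*$ on stiff ones.

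Suppose that $v\ne0$. For $i\in\operatorname{supp}v$, the order $o_i=\operatorname{ord}z_i$ is either $\theta$ or a positive integer less than $\theta$. In both cases,

$$y_i=P_i(\varepsilon)+C_i\varepsilon^{e_i}+o(\varepsilon^{e_i}),\qquad e_i=\theta+(q_i-2)o_i,\qquad C_iv_i>0,$$

with $P_i$ analytic. The sign holds because $q_i$ is even. If $o_i=\theta$, then $P_i=0$. If $o_i<\theta$, then $\operatorname{ord}P_i=(q_i-1)o_i$ and $e_i$ is not an integer.

Choose $i\in\operatorname{supp}v$ with $e_i$ least. The identity $v^Ty=0$ gives

$$\sum_kv_kP_k=-C\varepsilon^{e_i}+o(\varepsilon^{e_i}),\qquad C>0.$$

Hence $e_i$ is an integer, so $o_i=\theta$. Also, some $k\in\operatorname{supp}v$ has $P_k\ne0$ and $\operatorname{ord}P_k\le e_i$. For that index, $1\le o_k<\theta$ and

$$(q_k-1)o_k\le(q_i-1)\theta=e_i\le e_k<(q_k-1)\theta. \tag{3.2}$$

In particular, $q_i<q_k$.

Under the hypothesis of (a), this is impossible, so $v=0$. Next, $(v^*)^Tz$ is constant in $\varepsilon$, and it is zero because the stiff entries of $z(\mu_0)$ vanish. The same argument, with $z$ and $y$ exchanged and $q_i'$ in place of $q_i$, gives $v^*=0$. This contradicts the choice of $\theta$ and proves (a).

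In (b) there are no stiff indices, so $v\ne0$. Then $q_i=a$ and $q_k=c$, and (3.2) gives $c-1\le(a-1)\theta$. $\square$

### 3.3. Regularity in case (iv)

Let $I$ contain the soft indices with $q_i$ not an even integer. Let $J$ contain the stiff indices with $q_i'$ not an even integer, and let $K$ contain all remaining indices.

Form a reduced problem by dropping the terms $f_i$ with $i\in I$ and imposing $z_J=0$. Its variable $z_K$ ranges over $z_K(\mu_0)+S_0$, where

$$S_0=\{d_K\mid d\in S,\ d_J=0\},\qquad S_0^\perp=\{y_K\mid y\in S^\perp,\ y_I=0\}.$$

The second formula is the usual duality between deletion and contraction [14]. It follows from $(S\cap\{d_J=0\})^\perp=S^\perp+\mathbb R^J$.

At $\mu_0$ the pair $(z_K(\mu_0),y_K(\mu_0))$ solves the reduced problem. At most one of $p,s$ is below $2$, and case (iii) is excluded, so Lemma 3.4(a) applies. The reduced value $V_0$ and the reduced primal-dual solution are therefore analytic.

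Lift the increments of that solution linearly to obtain $z^0\in\mathcal A$ and $y^0\in S^\perp$ with

$$z^0_J=0,\qquad y^0_I=0,\qquad z^0_I=O(\varepsilon),\qquad y^0_J=O(\varepsilon).$$

Use $z^0$ as a trial point and $y^0$ in the Fenchel–Young inequality. This gives

$$V_0-\sum_{i\in J}f_i^*(y_i^0)\le V\le V_0+\sum_{i\in I}f_i(z_i^0).$$

The conjugate $f_i^*(t)$ is a multiple of $|t|^{q_i'}$. If $\gamma<\infty$, we obtain

$$V=V_0+O(|\varepsilon|^\gamma), \tag{3.3}$$

and Lemma 3.3 applies. If $\gamma=\infty$, then $I$ and $J$ are empty and $V=V_0$ is analytic. Since $\gamma>2$, Lemma 3.2 completes this case.

### 3.4. Regularity in case (iii)

For $\varepsilon>0$, split the Puiseux series as $z=Z+\zeta$ and $y=Y+\eta$, where $Z$ and $Y$ collect the integer powers. Then $\zeta\in S$ and $\eta\in S^\perp$. The functions $Z$ and $Y$ are analytic, and $Z\in\mathcal A$ and $Y\in S^\perp$ for small $\varepsilon$ of either sign.

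Coordinates that vanish identically contribute nothing below. For the others, put $o_i=\operatorname{ord}z_i$ and $B_i=z_i^{q_i-2}\zeta_i^2$. Call $i$ *resonant* if $(q_i-1)o_i$ is an integer but $o_i$ is not. There are three possibilities as $\varepsilon\downarrow0$.

- If $o_i$ is an integer, then either $\zeta_i=\eta_i=0$ or $\eta_i\sim(q_i-1)w_iz_i^{q_i-2}\zeta_i$. Thus $\zeta_i\eta_i\asymp B_i$.
- If neither $o_i$ nor $(q_i-1)o_i$ is an integer, then $\zeta_i\sim z_i$ and $\eta_i\sim y_i$. Again $\zeta_i\eta_i\asymp B_i$.
- If $i$ is resonant, then $\zeta_i\sim z_i$ and $\eta_i=o(y_i)$. Thus $B_i\sim z_i^{q_i}$ and $\zeta_i\eta_i=o(B_i)$.

The identity $\zeta^T\eta=0$ therefore gives

$$\sum_iB_i\asymp R(\varepsilon):=\sum_{i\ \rm resonant}z_i^{q_i}. \tag{3.4}$$

We claim that $R=O(\varepsilon^\gamma)$. By Lemma 3.4(b), a resonant index has $o_i\ge(c-1)/(a-1)$. If $q_i=a$, then $(a-1)o_i$ is an integer that is at least $c-1$ and is not divisible by $a-1$. So $q_io_i\ge ja/(a-1)=\gamma$. If $q_i=c$, then $j\le c$ gives

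$$q_io_i\ge\frac{c(c-1)}{a-1}\ge\frac{ca}{a-1}\ge\gamma.$$

This proves the claim.

For $q>1$, homogeneity and compactness show that the Bregman distance of $|\cdot|^q/q$ satisfies

$$\frac{|u|^q-|t|^q}{q}-\operatorname{sgn}(t)|t|^{q-1}(u-t)\asymp(u-t)^2(|u|+|t|)^{q-2}. \tag{3.5}$$

Since $y^T(Z-z)=0$ and $Z_i=O(z_i)$, relations (3.4) and (3.5) give

$$E_\mu(Z)-V(\mu)\asymp R(\varepsilon)\qquad(\varepsilon\downarrow0). \tag{3.6}$$

We also need this approximation for $\varepsilon<0$. For either sign of $\varepsilon$, weak duality gives

$$0\le E_\mu(Z)-V(\mu)\le G(\varepsilon):=\sum_i\big[f_i(Z_i)+f_i^*(Y_i)-Z_iY_i\big].$$

The $i$th term is the Bregman distance of $f_i^*$ between $Y_i$ and $U_i:=w_iZ_i^{q_i-1}$. By (3.5), it is comparable to

$$(Y_i-U_i)^2(|Y_i|+|U_i|)^{q_i'-2}. \tag{3.7}$$

Both $Y_i$ and $U_i$ are analytic, so $G(-\varepsilon)\asymp G(\varepsilon)$.

For $\varepsilon>0$, expression (3.7) is $O(B_i)$. Indeed, if $o_i$ is an integer, then $|Y_i|\asymp|U_i|\asymp|z_i|^{q_i-1}$ and $Y_i-U_i=O(z_i^{q_i-2}\zeta_i)$, while $(q_i-1)(q_i'-2)=2-q_i$. If $o_i$ is not an integer, then (3.7) is $O(z_i^{q_i})=O(B_i)$.

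Thus $V=E_\mu(Z)+O(|\varepsilon|^\gamma)$ on both sides of zero. The function $E_\mu(Z)$ is analytic because the exponents are even. Lemmas 3.3 and 3.2 complete this case.

## 4. Sharp examples

We begin with two reductions. If $A$ is invertible, the inverse function of $\phi$ is the Pareto curve of $(A^{-1},A^{-1}b)$ with the norms exchanged. Inversion preserves $\mathcal H^\beta$ for $\beta>1$, because $\phi$ is locally bi-Lipschitz. We may therefore exchange $p$ and $s$.

Also, in the plane,

$$\|u\|_\infty=\|Hu\|_1,\qquad H=\tfrac12\begin{pmatrix}1&1\\1&-1\end{pmatrix}.$$

A two-by-two example with exponent $1$ thus gives one with exponent $\infty$, by a linear change of variables.

We use the following consequence of Taylor's theorem. If $g\in\mathcal H^\beta$ and $|g(\varepsilon)|\asymp\varepsilon^\gamma$ as $\varepsilon\downarrow0$, with $\gamma<\beta$, then $\gamma$ is an integer. If $g$ also has the same sign on both sides of zero, then $\gamma$ is even.

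### 4.1. Case (i)

Let $1\le p,s<2$, and take

$$A=\begin{pmatrix}1&0\\1&1\end{pmatrix},\qquad b=\begin{pmatrix}2\\1\end{pmatrix}. \tag{4.1}$$

With $x_1=1+t$, the constraints are $r_1=1-t$ and $r_2+x_2=-t$. Convexity gives $|1-t|^s/s+|1+t|^p/p\ge1/s+1/p$, and hence $\phi(1)=1$. For a solution at $\tau=1+h$, the same inequality gives

$$F(h):=\frac{\phi(1+h)^s-1}{s}+\frac{(1+h)^p-1}{p}\ge\frac{|r_2|^s}{s}+\frac{|x_2|^p}{p}.$$

Moreover, $|h|\le|t|+|x_2|\le|r_2|+2|x_2|$. Therefore

$$F(h)\ge C|h|^c \tag{4.2}$$

for small $h$, with $C>0$. If $\phi\in\mathcal H^\beta$ with $\beta>c$, then $F(0)=F'(0)=0$ and $F(h)=O(|h|^{\min\{\beta,2\}})$. This contradicts (4.2).

### 4.2. Case (ii)

Let $p=1$ and $2\le s<\infty$, and take $A=I$ and $b=(2,1)$. Then

$$\phi(\tau)^s=\begin{cases}(2-\tau)^s+1,&0\le\tau\le1,\\ 2\big((3-\tau)/2\big)^s,&1\le\tau\le3.\end{cases}$$

The one-sided second derivatives at $1$ are $s(s-1)$ and $s(s-1)/2$. Thus $\phi$ is not $C^2$.

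### 4.3. Case (iii)

Let $p=a$, $s=c$, and $\mu_0=1$. It suffices to exhibit an entry of $x$ with order $j/(a-1)$. Such an entry is resonant, so (3.6) gives $E_\mu(Z)-V\asymp\varepsilon^\gamma$. The number $\gamma=j+j/(a-1)$ is not an integer. Hence $V\notin\mathcal H^\beta$ for $\beta>\gamma$, and Lemma 3.2 applies.

*Suppose that $j=c-1$.* For the data (4.1), the optimality conditions are

$$\mu x_2^{a-1}=r_2^{c-1},\qquad \mu(1+t)^{a-1}=(1-t)^{c-1}+r_2^{c-1}.$$

The quantities $t,r_2,x_2$ vanish at $\mu=1$. The first equation gives $x_2=o(r_2)$, so $r_2\sim-t$. The second gives $|t|\asymp\varepsilon$. Thus $\operatorname{ord}x_2=(c-1)/(a-1)$.

*Suppose that $j=c$.* Then $\ell=(c-1)/(a-1)$ is an odd integer with $\ell\ge3$. For $i=1,2$, put $\alpha_i=(c-1)i+a-1$ and write $x_i=i^{1/a}(1+t_i)$. Define $r=b-Ax$ by

$$r_1=1-t_1,\qquad r_2=1-2t_2,\qquad r_3=-\alpha_1t_1-x_3-x_4,\qquad r_4=-\alpha_2t_2+x_3.$$

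The matrix $A$ is block triangular and invertible. The optimality conditions are

$$\mu(1+t_i)^{a-1}=(1-it_i)^{c-1}+(\alpha_i/i)\,r_{i+2}^{c-1}\qquad(i=1,2),$$

$$\mu x_3^{a-1}=r_3^{c-1}-r_4^{c-1},\qquad \mu x_4^{a-1}=r_3^{c-1}.$$

At $\mu=1$ they are solved by $t_1=t_2=x_3=x_4=0$.

The last two equations give $x_3,x_4=O((|r_3|+|r_4|)^\ell)$. Hence $r_3,r_4=O(\|t\|)$ and $x_3,x_4=O(\|t\|^3)$. Taking logarithms in the first two equations gives

$$-\log\mu=\alpha_it_i+\tfrac12\nu_i(\alpha_it_i)^2+O(\|t\|^3),\qquad \nu_i=\frac{(c-1)i^2-(a-1)}{\alpha_i^2}.$$

As a function of a real variable $i>0$, the number $\nu_i$ has derivative $2(c-1)(a-1)(i+1)/\alpha_i^3>0$. So $\nu_1\ne\nu_2$, and

$$r_3\sim r_4\sim\varepsilon,\qquad r_3-r_4=\tfrac12(\nu_1-\nu_2)\varepsilon^2+O(\varepsilon^3).$$

It follows that $|x_3|^{a-1}\asymp\varepsilon^{c-2}\varepsilon^2=\varepsilon^c$. Thus $\operatorname{ord}x_3=c/(a-1)$.

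### 4.4. Case (iv)

We may assume that $\gamma=p^\#<\infty$. Take

$$A=\begin{pmatrix}1&1\\0&-1\end{pmatrix},\qquad b=\begin{pmatrix}2\\1\end{pmatrix}.$$

At $\mu_0=1$ the solution is $x=(1,0)$, $r=(1,1)$. As a function of $x$, the objective $E_\mu$ without the term $\mu|x_2|^p/p$ is analytic and strongly convex near $(1,0)$. Let $x^0$ and $V_0$ be the reduced solution and value from section 3.3.

If $p>2$, then $x_2^0=(1-x_1^0)/2$ and $\mu(x_1^0)^{p-1}=((3-x_1^0)/2)^{s-1}$. Hence $|x_2^0|\asymp|\varepsilon|$. At the true solution, strong convexity gives

$$V-V_0\ge C(x_2-x_2^0)^2+\mu|x_2|^p/p\ge C'|\varepsilon|^p.$$

The last step uses the fact that $|x_2|$ or $|x_2-x_2^0|$ is at least $|x_2^0|/2$.

If $p<2$, then $x_2^0=0$ and $\mu(x_1^0)^{p-1}=(2-x_1^0)^{s-1}$. The derivative of the analytic part with respect to $x_2$ is $1-(2-x_1^0)^{s-1}$, whose size is comparable to $|\varepsilon|$. Move $x_2$ downhill by $\vartheta|\varepsilon|^{p'-1}$. For a small fixed $\vartheta>0$,

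$$V-V_0\le(-C\vartheta+\mu\vartheta^p/p)|\varepsilon|^{p'}+O(|\varepsilon|^{2p'-2})\le-C'|\varepsilon|^{p'}.$$

Together with (3.3), both alternatives show that $V-V_0$ has one sign and that $|V-V_0|\asymp|\varepsilon|^\gamma$. Since $\gamma$ is not an even integer, $V\notin\mathcal H^\beta$ for $\beta>\gamma$. Lemma 3.2 now completes the proof of Theorem 3.1. $\square$

## 5. Root finding

We return to arbitrary norms. At $\tau_k\in(0,\tau_{\rm BP})$, let an approximate solver supply $x_k$ and $y_k$ with $\kappa(x_k)\le\tau_k$ and $\rho^\circ(y_k)\le1$. Define

$$\bar\phi_k=\rho(b-Ax_k),\qquad \lambda_k=\kappa^\circ(A^Ty_k),\qquad \delta_k=\bar\phi_k-(b^Ty_k-\tau_k\lambda_k).$$

The inexact Newton step of [4] is $\tau_{k+1}=\tau_k+(\bar\phi_k-\sigma)/\lambda_k$.

**THEOREM 5.1.** *Let $\sigma\in(0,\rho(b))$ and $e_k=|\tau_k-\tau_\sigma|$. If $e_k\le\tau_k$ and $\delta_k<\phi(\tau_k)$, then $\lambda_k>0$ and*

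$$e_{k+1}\le\frac{\tau_{\rm BP}-\tau_k}{\phi(\tau_k)-\delta_k}\big(\delta_k+\Delta\phi(\tau_k;e_k)\big). \tag{5.1}$$

*Suppose further that one of the norms is smooth, that $e_0$ and $\sup_k\delta_k$ are small enough, and that $\delta_k\to0$. Then $\tau_k\to\tau_\sigma$. For $p$-norms with $\gamma(p,s)>1$, there is then a constant $C$ such that*

$$e_{k+1}\le C\big(\delta_k+e_k^{\min\{\gamma(p,s),2\}}\big).$$

*Proof.* Let $g(\tau)=\phi(\tau)-b^Ty_k+\tau\lambda_k$. By (1.2), $g\ge0$, and $g(\tau_k)\le\delta_k$. The functions $g$ and $\phi$ have the same second differences, so

$$0\le g(\tau_\sigma)\le\Delta\phi(\tau_k;e_k)+2\delta_k.$$

The inequality $g(\tau_{\rm BP})\ge0$ gives $\lambda_k(\tau_{\rm BP}-\tau_k)\ge\phi(\tau_k)-\delta_k>0$. Substitution in the Newton step gives $\lambda_k(\tau_{k+1}-\tau_\sigma)=\delta_k-g(\tau_\sigma)$. These three relations prove (5.1).

If one norm is smooth, Theorem 2.1(a) gives $\Delta\phi(\tau;h)=o(h)$ uniformly near $\tau_\sigma$. Thus $e_{k+1}\le C\delta_k+e_k/2$ there. The iterates remain in that neighborhood and converge. The same theorem gives $\Delta\phi(\tau;h)=O(h^{\min\{\gamma,2\}})$ for $p$-norms, which proves the last assertion. $\square$

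When $1<\gamma<2$, the order $\gamma$ cannot be raised, even with exact solves. Use the example of section 4.1 with $\sigma=1$, and put $g(h)=\phi(1+h)-1+h$. Then $g=F+O(h^2)$, so (4.2) and Theorem 3.1 give $g(h)\asymp|h|^\gamma$. With $h=\tau_k-1$ and a small fixed $\vartheta>0$, convexity yields

$$\lambda_ke_{k+1}=hg'(h)-g(h)\ge\vartheta g(h)-g(\vartheta h)\ge C|h|^\gamma.$$

Differentiability of the curve alone therefore does not give quadratic convergence.

## 6. Looking ahead

Theorems 2.1 and 5.1 apply to complex data once $\mathbb C^n$ is regarded as $\mathbb R^{2n}$. Theorem 3.1 uses separability into real coordinates, and we have not determined its analogue for complex or group norms. Its higher-order Hölder constants may also depend on $A$, whereas the bounds in Theorem 2.1(a) involve the matrix only through $\phi(\tau)$ and $\tau_{\rm BP}$. Estimates for those constants would indicate when root finders of order greater than two are worthwhile.
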